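# Testing for causal effect in sparse Bayesian Networks with unknown graph: gains over Hahn's bound are attainable, but cannot be guaranteed in polynomial time unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Bayesian Network restricts the distribution of the covariates, and may allow an average treatment effect to be estimated with a variance below Hahn's nonparametric bound. This paper studies whether that gain survives when the graph is unknown. The model contains all networks of fixed maximal in-degree $d$ on $L$ binary pre-treatment covariates, a binary treatment and a binary outcome. We assume unconfoundedness, common support and a sample size $n=\lceil L^\gamma\rceil$ with $\gamma>4$. We first construct a uniformly valid test that exploits sparsity by searching over all graphs. We then prove that, if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no uniformly valid polynomial-time test can guarantee any part of the gain. On specially constructed families of networks, and along infinitely many $L$, its worst-case power is asymptotically at most the power given by Hahn's bound, which a polynomial-time test attains. For every $d\ge2$, with deterministic relations among covariates, the detectable effects on these families are of order $n^{-1+2/\gamma}\log^3 n$ without computational limits and $n^{-1/2}$ with them. For $d\ge25$, with all conditional probabilities in $[\eta,1-\eta]$, the attainable variance on these families is asymptotically at most $16\eta$ times Hahn's bound.

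## 1 Introduction

Clinical databases record many discrete characteristics of each patient, and these are usually strongly dependent. Vicard et al. [1] propose to describe this dependence by a Bayesian Network (BN), to learn its graph from the data, and to use the fitted propensity score in a test for the Average Treatment Effect (ATE). Their main argument for BNs is efficiency. They argue that it is retained when the structure is learned, and their benchmark for the ATE is Hahn's bound [2].

Hahn's bound, however, refers to an unrestricted covariate distribution. It is the sum of two terms: one due to noise in the outcomes, and one due to averaging a heterogeneous effect over sampled covariates. A sparse BN can reduce the second term, or remove it. For a known graph the reduction is described in [3, 4], and independence constraints are put to a related use in [5]. In the setting of [1] the graph is unknown. One would then like to know whether a valid test can still gain from sparsity, and whether such a test can be computed.

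Two lines of work come close to this question. The first concerns inference after model selection [6] and honest intervals after causal discovery [7]. In our setting the ATE is identified by the same formula for every graph, so only precision is at stake. The second shows that finding a parsimonious graph is NP-hard [8, 9]. This says nothing directly about a test, which need not output a graph. Gaps between statistical and polynomial-time performance are known for sparse principal components, under the planted clique conjecture [10], and for sparse regression, under $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ [11]. We use the latter, worst-case, assumption.

The paper makes two contributions:

1. it constructs a test that is valid over all sparse graphs and exploits the restrictions they share near the true distribution;
2. it proves, under that assumption, that polynomial-time tests cannot guarantee any improvement on Hahn's bound, even on families where the first test removes all or nearly all of the second term.

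The second result, Proposition 3, is the main one. The first combines the classical split-sample use of gradients [12] with control of bias over Hellinger balls, in the spirit of [13]. The reductions use two known ideas: locally consistent parity assignments [14], and the elimination of sinks from a moral graph [15].

Section 2 sets out the model. Section 3 gives the estimator and the test, and Section 4 the computational lower bound. Section 5 specializes the results to a randomized experiment, and Section 6 concludes. Proofs are in the Appendix.

## 2 Basic theory

### 2.1 Notation and basic concepts

We observe $n$ independent copies of $(\mathbf X,T,Y)$. Here $\mathbf X=(X_1,\dots,X_L)$ are the covariates, $T$ is the treatment, $Y_{(0)},Y_{(1)}$ are the potential outcomes, and $Y=Y_{(T)}$. For $k=0,1$ write
$$p_k(\mathbf x)=P(T=k\mid\mathbf X=\mathbf x),\qquad \theta_k(\mathbf x)=P(Y=1\mid T=k,\mathbf X=\mathbf x),$$
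and let $\tau=\theta_1-\theta_0$. We use the assumptions of [1], with binary covariates.

- **A1.** *Discreteness.* All variables take values in $\{0,1\}$.
- **A2.** *Unconfoundedness.* $T$ is independent of $(Y_{(0)},Y_{(1)})$ given $\mathbf X$.
- **A3.** *Common support.* $\delta\le p_k(\mathbf x)\le1-\delta$ for all $\mathbf x$, where $\delta\in(0,1/2)$ is fixed.

The ATE is then $\Delta(P)=E_P[\tau(\mathbf X)]$. The augmented inverse probability weighted score [16]
$$\psi_P=\tau(\mathbf X)+(2T-1)\,\frac{Y-\theta_T(\mathbf X)}{p_T(\mathbf X)}$$
has mean $\Delta(P)$. Its variance is Hahn's bound
$$V^H(P)=V^0(P)+\operatorname{Var}_P\tau(\mathbf X),\qquad V^0(P)=\sum_{k=0}^1E_P\!\left[\frac{\theta_k(\mathbf X)\{1-\theta_k(\mathbf X)\}}{p_k(\mathbf X)}\right].$$

We test $H_0:\Delta=0$ against $H_1:\Delta>0$ at a fixed level $\alpha\in(0,1/2)$. The standard Normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The Hellinger distance is defined by $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, and $\|g\|_P^2=E_P[g^2]$.

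### 2.2 Bayesian Networks with unknown graph

A BN consists of a directed acyclic graph and, for each node, a table of conditional probabilities given its parents. The joint law is the product of the tables. Fix $d\ge2$ and $\gamma>4$.

- **A4.** *Sparsity.* $(\mathbf X,T,Y)$ follows a BN in which every node has at most $d$ parents. The parents of the covariates and of $T$ are covariates.
- **A5.** *Sample size.* $n=\lceil L^\gamma\rceil$.

The second part of A4, which is not imposed in [1], says that the graph respects the time order of covariates, treatment and outcome. Nothing is assumed about the order among the covariates.

Let $\mathcal B_L$ be the set of networks satisfying A1, A3 and A4, with arbitrary graphs and tables. Limits are taken as $L\to\infty$. A test $\phi_n$ is *valid* if
$$\sup\{E_P[\phi_n]:P\in\mathcal B_L,\ \Delta(P)=0\}\le\alpha+o(1).$$

Fix $K\ge K_0=18\delta^{-3/2}$. A function $\psi$ of one observation is a *$K$-gradient* at $P$ if $|\psi|\le K$ and
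$$|\Delta(P')-E_{P'}[\psi]|\le KL\,H^2(P,P')\quad\text{for all }P'\in\mathcal B_L.\tag{1}$$
Let $V_K(P)$ be the smallest variance under $P$ of a $K$-gradient. Lemma 2 shows that $\psi_P$ is a $K$-gradient, so $V_K(P)\le V^H(P)$.

Condition (1) is a quantitative form of pathwise differentiability. Fix $L$ and a strictly positive $P$ at which A3 holds strictly. Near $P$, the model is a finite union of smooth manifolds, one for each graph compatible with $P$. By Taylor's formula, every gradient of $\Delta$, centred at $\Delta(P)$, satisfies (1) for large $K$. For such $K$, the quantity $V_K(P)$ is therefore the usual efficiency bound [12] of the model with unknown graph. The proofs do not use this interpretation.

## 3 Theoretical results

### 3.1 Estimation of the treatment effect

Put
$$\varepsilon_n^2=\frac{L(\log n)^{5/2}}n,\qquad r_n=\frac{L^2(\log n)^3}{n}.$$
By A5, $r_n=o(n^{-1/2})$. Let $\mathcal G_L\subset\mathcal B_L$ be the finite set of networks whose table entries lie on a grid of $O(n^3)$ points with mesh at most $n^{-3}$. The grid covers $[\delta,1-\delta]$ for $T$ and $[0,1]$ for the other nodes. The estimator is obtained in three steps.

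1. Use the first $n_1=\lceil n/\log n\rceil$ observations, the *pilot sample*, to find a maximum likelihood estimate $\widehat P$ in $\mathcal G_L$.
2. Consider the functions $\psi$ with $|\psi|\le K$ and
$$|\Delta(P')-E_{P'}[\psi]|\le4KL\varepsilon_n^2\quad\text{for all }P'\in\mathcal B_L\text{ with }H(P',\widehat P)\le\varepsilon_n.\tag{2}$$
They form a compact set that contains $\psi_{\widehat P}$. Let $\widehat\psi$ minimize the variance under $\widehat P$ over this set.
3. Let $D_n$ and $\widehat\sigma_n^2$ be the mean and the variance of $\widehat\psi$ over the remaining observations.

**Proposition 1.** *Assume A1–A5.*

*(a) Along every sequence $P=P_L\in\mathcal B_L$,*
$$D_n-\Delta(P)=\frac{\sigma_n}{\sqrt n}N_n+o_p(r_n),\qquad \frac{\widehat\sigma_n}{\sqrt n}=\frac{\sigma_n}{\sqrt n}\{1+o_p(1)\}+o_p(r_n).$$
*Here $\sigma_n\in[0,V_K(P)^{1/2}]$ depends on the data only through the pilot sample, and $N_n$ is asymptotically standard Normal given the pilot sample.*

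*(b) There are statistics, computable in polynomial time, for which (a) holds with $V^H(P)$ in place of $V_K(P)$.*

No faithfulness condition is needed, and the graph does not have to be recovered.

### 3.2 Testing for treatment effect

Let $\phi_n^*$ reject $H_0$ when $D_n-z_\alpha\widehat\sigma_n/\sqrt n-r_n>0$.

**Proposition 2.** *Assume A1–A5. The test $\phi^*_n$ is valid. Uniformly over $P\in\mathcal B_L$ with $\Delta(P)>2r_n$,*
$$E_P[\phi_n^*]\ge\Phi\!\left(\frac{\sqrt n\,\{\Delta(P)-2r_n\}}{\sqrt{V_K(P)}}-z_\alpha\right)-o(1),$$
*where the first term is read as $1$ if $V_K(P)=0$. The statistics of Proposition 1(b) give a valid polynomial-time test that satisfies the same inequality with $V^H(P)$.*

## 4 Testing for treatment effect under computational constraints

Steps 1 and 2 range over all sparse graphs. We now show that no efficient shortcut has the same guarantee.

Call a procedure *feasible* if it is computed by randomized Boolean circuits of size polynomial in $L$, or equivalently in $n$. This covers every randomized polynomial-time algorithm, whether or not it fits a network. Our complexity assumption is the following.

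- **A6.** $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Equivalently, satisfiability of 3-CNF formulas cannot be decided by circuits of polynomial size.

If A6 fails, the polynomial hierarchy collapses [17]. We treat two cases, with $\eta$ fixed in each.

- **Case I.** $d\ge2$, $\eta=0$ and $Z=X_1$. A covariate network is *admissible* if its in-degree is at most $2$.
- **Case II.** $d\ge25$, $0<\eta\le1/10$ and $Z=X_1+X_2+X_3 \bmod 2$. A covariate network is *admissible* if its in-degree is at most $d$ and all its table entries lie in $[\eta,1-\eta]$.

**Proposition 3.** *Assume A1–A5 and either case, and let $K$ be sufficiently large, depending only on $d,\delta,\eta$. Let $Q_L$ be any sequence of laws of $(Z,T,Y)$ in which $Z$ is a fair bit and A3 holds. Denote its ATE and its two variances by $\Delta_L$, $V_L^0$ and $V_L^H$. Suppose that $0<\Delta_L=O(n^{-1/2})$ and $\liminf V_L^H>0$.*

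*Then for all large $L$ there is a nonempty finite family $\mathcal H_L\subset\mathcal B_L$ with the following properties.*

*(a) Under every $P\in\mathcal H_L$, the covariate network is admissible, $(T,Y)$ depends on $\mathbf X$ only through $Z$, and $(Z,T,Y)$ has law $Q_L$. Moreover,*
$$V_K(P)\le V_L^0+12\eta .$$

*(b) Under A6, every feasible valid test satisfies*
$$\liminf_{L\to\infty}\left\{\min_{P\in\mathcal H_L}E_P[\phi_n]-\Phi\!\left(\frac{\sqrt n\,\Delta_L}{\sqrt{V_L^H}}-z_\alpha\right)\right\}\le0.\tag{3}$$
*This remains true if validity is required only at null laws with an admissible covariate network.*

By Proposition 2, the bound (3) is attained in polynomial time. On $\mathcal H_L$ the term $\operatorname{Var}\tau(\mathbf X)$ in Hahn's bound is thus, up to $12\eta$, a cost of limited computation. The propensity score and the outcome probabilities in $Q_L$ are otherwise arbitrary.

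The proof encodes a Boolean formula in a sparse covariate network. If the formula is satisfiable, the same law has a second sparse graph, in which $P(Z=1)$ is a free parameter. A valid test must allow for this graph, and so it is subject to Hahn's bound. If the formula is unsatisfiable, no sparse graph can move $P(Z=1)$ to first order, apart from the small contribution of $\eta$. A test that gains power in all the unsatisfiable instances therefore decides satisfiability.

## 5 Application to a randomized experiment

The gap is present even without confounding. Let $T$ be a fair bit independent of the covariates. Write the outcome probabilities as functions of $Z$, and take
$$\theta_1(1)=\theta_0(0)=1-\eta,\qquad\theta_0(1)=\eta,\qquad\theta_1(0)=\eta+2\Delta_L.$$
The treatment helps one half of the population and harms the other. The ATE is $\Delta_L$, while $V_L^0\le4\eta+2\Delta_L$ and $V_L^H\to1$.

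**Proposition 4.** *Assume A1–A6, and let $K$ and $\mathcal H_L$ be as in Proposition 3 for this experiment.*

*(a) In Case I, let $3r_n\le\Delta_L=o(n^{-1/2})$. The minimum power of $\phi_n^*$ on $\mathcal H_L$ tends to $1$. The minimum power of any feasible valid test has lower limit at most $\alpha$.*

*(b) In Case II, let $\Delta_L=c/\sqrt n$ with $c>0$. All table entries of the networks in $\mathcal H_L$ lie in $[\eta,1-\eta]$. The lower limit of the minimum power is at least $\Phi(c/(4\sqrt\eta)-z_\alpha)$ for $\phi_n^*$, and at most $\Phi(c-z_\alpha)$ for any feasible valid test.*

*(c) In Case I, let $\widetilde D_n$ be a feasible estimator whose error is $O_p(n^{-1/2})$ uniformly on $\mathcal B_L$. There is $c>0$ such that, for $\Delta_L=c/\sqrt n$, its error is not $o_p(n^{-1/2})$ uniformly on $\mathcal H_L$. The estimator $D_n$ has both properties.*

As $\gamma$ grows, part (a) approaches a separation between the orders $n^{-1}$ and $n^{-1/2}$. Part (b) shows that the loss of efficiency can exceed any fixed factor at interior points of the model, where classical likelihood theory applies.

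## 6 Conclusions

The results can be summarized in three points.

1. Under A1–A5, an unknown sparse graph can be exploited by a valid test, whose efficiency is at least that given by Hahn's bound and can be much greater.
2. Under A6, no feasible valid test secures any part of this gain on all the networks where it is available. On the families of Proposition 3, the benchmark of [1] is exactly what polynomial time can guarantee.
3. The obstacle is to exclude competing graphs. In both reductions, one correct sparse graph is easy to write down from the formula.

The lower bound is a worst-case statement along infinitely many $L$. The hard laws are built from parities and are not faithful to their graphs. The result does not exclude feasible gains at other laws, or under strong faithfulness. We do not know whether a gap with tables bounded away from $0$ and $1$ exists for every $d\ge2$.

## Appendix

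We often write $H$ for $H(P,P')$. Passing to marginals does not increase $H$, and a $P$-null event has $P'$-probability at most $H^2$.

**Lemma 1.** *(a) If $|g|\le1$, then $|E_{P'}[g]-E_P[g]|\le\min\{2H,\ H(2\|g\|_{P'}+H)\}$.*

*(b) Let $B$ be a binary variable and $A$ a random vector. Let $\mu,\mu'$ be $[0,1]$-valued versions of $E[B\mid A]$ under $P$ and $P'$. Then $\|\mu'-\mu\|_{P'}\le3H$ and $\|\mu'-\mu\|_P\le3H$.*

*Proof.* With $u=\sqrt{P'}-\sqrt P$, we have $P'-P=u(\sqrt{P'}+\sqrt P)=2u\sqrt{P'}-u^2$. The Cauchy–Schwarz inequality gives (a).

For (b), put $b=\|\mu'-\mu\|_{P'}$ and $g=(B-\mu)(\mu'-\mu)$. Then $E_P[g]=0$, $E_{P'}[g]=b^2$ and $\|g\|_{P'}\le b$. By (a), $b^2\le H(2b+H)$, so $b\le3H$. The other bound follows by symmetry. ∎

**Lemma 2.** *For $P,P'\in\mathcal B_L$, we have $|\psi_P|\le1+1/\delta$ and $|\Delta(P')-E_{P'}[\psi_P]|\le K_0H^2$.*

*Proof.* The first bound is immediate. Direct calculation gives
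$$E_{P'}[\psi_P]-\Delta(P')=\sum_{k=0}^1(2k-1)\,E_{P'}\!\left[\frac{(p_k'-p_k)(\theta_k'-\theta_k)}{p_k}\right].$$
Lemma 1(b) and A3 give $\|p_k'-p_k\|_{P'}\le3H$ and $\|\theta'_k-\theta_k\|_{P'}\le3H/\sqrt\delta$. Now apply the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 1.** (a) Round the tables of $P$ to obtain $P^\circ\in\mathcal G_L$. The total variation distance between the two laws is at most $(L+2)n^{-3}$. Hence $H(P,P^\circ)=o(\varepsilon_n)$, and up to an event of probability $o(1)$ the pilot sample may be drawn from $P^\circ$.

Apply Markov's inequality to the square root of the likelihood ratio. It shows that a given $P'$ has likelihood at least that of $P^\circ$ with probability at most $\exp\{-n_1H^2(P',P^\circ)/2\}$. Since $\log|\mathcal G_L|=O(L\log n)=o(n_1\varepsilon_n^2)$, a union bound gives $H(\widehat P,P)\le\varepsilon_n$ with probability tending to $1$. Condition on such a pilot sample.

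By (2), the bias of $\widehat\psi$ under $P$ is at most $4KL\varepsilon_n^2=o(r_n)$. By the triangle inequality, every $K$-gradient at $P$ satisfies (2).

If $|\psi|\le K$, its standard deviation is $\min_{|c|\le K}\|\psi-c\|_P$. This changes by at most $2K\varepsilon_n$ when $P$ is replaced by $\widehat P$. The standard deviation $\sigma$ of $\widehat\psi$ under $P$ therefore satisfies
$$\sigma\le V_K(P)^{1/2}+4K\varepsilon_n,\qquad\text{where }\varepsilon_n/\sqrt n=o(r_n).$$

Suppose first that $n\sigma^2\ge\log n$. Since $\widehat\psi$ is bounded, the Berry–Esseen theorem shows that $N_n=\sqrt n(D_n-E_P[\widehat\psi])/\sigma$ is asymptotically standard Normal. Chebyshev's inequality gives $\widehat\sigma_n/\sigma\to1$ in probability. Take $\sigma_n=\min\{\sigma,V_K(P)^{1/2}\}$.

If $n\sigma^2<\log n$, then $D_n-E_P[\widehat\psi]$ and $\widehat\sigma_n/\sqrt n$ are both $O_p(\sqrt{\log n}/n)=o_p(r_n)$. Take $\sigma_n=0$, and let $N_n$ be an auxiliary Normal variable.

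(b) Maximize only the conditional likelihood of $(T,Y)$ given $\mathbf X$, over the parent sets and grid tables of $T$ and $Y$. There are polynomially many candidates. Let $\widehat P$ combine the selected tables with the true covariate network. The same likelihood argument gives $H(\widehat P,P)\le\varepsilon_n$ with probability tending to $1$.

Use $\widehat\psi=\psi_{\widehat P}$ in step 3. This function depends only on the selected tables. Its bias is $O(\varepsilon_n^2)$ by Lemma 2, and $\|\psi_{\widehat P}-\psi_P\|_P=O(\varepsilon_n)$ by Lemma 1(b) and A3. The rest of the argument is unchanged. ∎

**Proof of Proposition 2.** Along any sequence of laws, the test rejects when
$$\Delta(P)-r_n\{1+o_p(1)\}+\frac{\sigma_n}{\sqrt n}\{N_n-z_\alpha+o_p(1)\}>0 .$$
If $\Delta(P)=0$, then outside an event of vanishing probability this requires $N_n>z_\alpha+o_p(1)$. If $\Delta(P)>2r_n$, then outside such an event it holds whenever
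$$N_n-z_\alpha+o_p(1)\ge-\sqrt n\{\Delta(P)-2r_n\}/\sqrt{V_K(P)}.$$
The sequence was arbitrary, so both conclusions are uniform. The polynomial-time version is proved in the same way. ∎

The next lemma contains the reductions. We first use it to prove Propositions 3 and 4, and then prove it in each case.

**Lemma 3.** *In either case, a 3-CNF formula $\Gamma$ can be converted in polynomial time into a covariate network $P_\Gamma$ with $O(|\Gamma|)$ nodes. After any number of independent fair bits is added, for a total of $L$ covariates, the following statements hold.*

*(a) The network is admissible, and $Z$ is a fair bit.*

*(b) If $\Gamma$ is satisfiable, the same law has an admissible network in which the covariates defining $Z$ are fair bits without parents.*

*(c) If $\Gamma$ is unsatisfiable, there is a function $\chi(\mathbf X)\in\{-1,1\}$ such that $P_\Gamma(\chi\ne(-1)^Z)\le3\eta$ and*
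$$|E_{P'}[\chi]|\le CL\,H^2(P_\Gamma,P')$$
*for every covariate network $P'$ of in-degree at most $d$. The constant $C$ depends only on $d$ and $\eta$.*

**Proof of Proposition 3.** Consider any $\Gamma$ whose network has at most $L$ nodes. Let $\overline P_\Gamma$ draw $\mathbf X$ from $P_\Gamma$, and then $(T,Y)$ from $Q_L(\cdot\mid Z)$. This law belongs to $\mathcal B_L$. Let $\mathcal H_L$ consist of the laws $\overline P_\Gamma$ with $\Gamma$ unsatisfiable.

(a) Since $Z$ is fair, $\tau=\Delta_L+\omega(-1)^Z$ for some $|\omega|\le1$. For $P\in\mathcal H_L$, Lemmas 2 and 3(c) show that $\psi_P-\omega\chi$ is a $K$-gradient when $K$ is large enough. Its variance is
$$V_L^0+\omega^2E_P\big[\{(-1)^Z-\chi\}^2\big]\le V_L^0+12\eta .$$

(b) Let $\Gamma$ be satisfiable, and put $P=\overline P_\Gamma$. For small $\lambda$, define
$$P^\lambda=\{1-\lambda(\psi_P-\Delta_L)\}\,P .$$
This tilt multiplies the covariate law by $1-\lambda\omega(-1)^Z$. It leaves the propensity score unchanged, and $Y$ still depends only on $(Z,T)$.

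By Lemma 3(b), the new covariate law is admissible. In Case I only the table of $X_1$ changes. In Case II only the table of $X_3$ changes: it acquires the parents $X_1,X_2$, and its entries are close to $1/2$. Thus $P^\lambda\in\mathcal B_L$.

By Lemma 2, $\Delta(P^\lambda)=\Delta_L-\lambda V_L^H+O(\lambda^2)$. By continuity, there is $\lambda=\{1+o(1)\}\Delta_L/V_L^H$ with $\Delta(P^\lambda)=0$.

The likelihood ratio between $P$ and $P^\lambda$ depends only on the variables $(Z_i,T_i,Y_i)$, and its distribution does not depend on $\Gamma$. Under both laws its logarithm is
$$\lambda\sum_{i=1}^n(\psi_{P,i}-\Delta_L)+\tfrac12n\lambda^2V_L^H+o_p(1).$$
The summands are bounded, with mean $0$ under $P$ and mean $-\lambda V_L^H$ under $P^\lambda$. The central limit theorem and the Neyman–Pearson lemma give, for every valid test,
$$E_P[\phi_n]\le\pi_L+o(1),\qquad \pi_L=\Phi\Big(\sqrt n\,\Delta_L\big/\sqrt{V_L^H}-z_\alpha\Big),\tag{4}$$
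uniformly over satisfiable $\Gamma$.

Suppose that (3) fails for a feasible test. Then, for some $\epsilon>0$ and all large $L$, its power is at least $\pi_L+\epsilon$ for every unsatisfiable $\Gamma$ that fits in $L$ nodes.

Given $\Gamma$, choose $L$ proportional to its length and simulate samples from $\overline P_\Gamma$, using the network in Lemma 3(a). The numbers $\eta$ and $\pi_L$ and the tables of $Q_L$ are built into the circuit to $O(\log n)$ bits, which causes an error of $o(1)$. A constant number of runs of the test estimates its power within $\epsilon/4$, with probability at least $2/3$. By (4), this decides whether $\Gamma$ is satisfiable. Randomized circuits of polynomial size can be made deterministic at polynomial cost [17], so A6 is contradicted. ∎

**Proof of Proposition 4.** On $\mathcal H_L$ we have $V_K\le16\eta+2\Delta_L$. Parts (a) and (b) follow from Propositions 2 and 3, since $nr_n\to\infty$ and $\sqrt n\,r_n\to0$.

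For (c), choose $c$ so large that the test which rejects when $\sqrt n\,\widetilde D_n>c/2$ is valid. An error of $o_p(n^{-1/2})$, uniform on $\mathcal H_L$, would make its minimum power tend to $1$. This contradicts (3). The claims about $D_n$ follow from Proposition 1. ∎

Case I of Lemma 3 uses a fixed device made of three walks. Call a set of $D$ consecutive indices in $\{1,\dots,N-1\}$ a *window*. The two *halves* are $\{1,\dots,N/2\}$ and $\{N/2+1,\dots,N-1\}$. Let $\mathcal E\subset\mathbb F_2^h$ be the set of vectors with at most two nonzero coordinates.

**Lemma 4.** *For every $k$ there are integers $h,D$, an even integer $N$, a vector $g\in\mathbb F_2^h$ and three walks $0=w_0^c,w_1^c,\dots,w_N^c=g$, $c=1,2,3$, with steps in $\mathcal E$, that have the following properties.*

*(a) Choose a window $I_c$ for each $c$. Consider a list of at most $k$ terms with sum zero, each an element of $\mathcal E$ or a point $w_i^c$ with $i\notin I_c$. Then the number of listed points with $i>\max I_c$ is even.*

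*(b) For every nonzero linear functional $F$, every walk, each half and each $\beta\in\mathbb F_2$, that half contains a window on which $F(w_i^c)=\beta$.*

*Proof.* Take $D=3k+10$ and $N=2h^3$, with $h$ large. Let a step be the sum of two independent uniform elements of $\{0,b_1,\dots,b_h\}$, where the $b_i$ are the unit vectors. A functional $F$ that equals $1$ on $j$ unit vectors has Fourier coefficient $\{1-2j/(h+1)\}^2$. This has three consequences.

- If $F\neq0$, then $F(\text{step})=1$ with probability between $1/(h+1)$ and $1/2$.
- A sum of at least $h^2$ steps takes each value with probability $2^{-h}\{1+o(1)\}$. The relative error is at most $2^h\exp\{-4h^2/(h+1)\}$.
- A sum of $D$ steps takes any given value with probability at most $E[\{(1+\xi_1+\dots+\xi_h)/(h+1)\}^{2D}]=O(h^{-D})$, where the $\xi_i$ are independent random signs.

Draw $g$ uniformly. Given $g$, draw three independent walks conditioned to end at $g$. If a block of at least $h^2$ steps is discarded from each walk, the second fact shows that $g$ and the retained steps have density at most $8$ with respect to the law under which they are all independent. Up to this factor, we may compute under that law.

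For (a), fix the windows and a list with an odd number of points beyond them. Let $\Sigma_c$ be the sum of the $D$ steps that lead to the positions in $I_c$. In each walk, discard a block of $h^2$ consecutive steps that avoids these steps and the listed positions. Express each listed point from the start of its walk if it precedes the block, and from the endpoint $g$ otherwise.

In this expression for $w_i^c$, the steps of $\Sigma_c$ occur all together or not at all. The coefficients of $g$ and $\Sigma_c$ add up to $1$ modulo $2$ exactly when $i>\max I_c$. Hence at least one of $g,\Sigma_1,\Sigma_2,\Sigma_3$ has coefficient $1$ in the sum of the list. The sum is therefore zero with probability $O(h^{-D})$. There are $O(h^{3k+9})$ choices of windows and lists, so (a) fails with probability $O(1/h)$.

For (b), discard the other half of the walk, and divide the given half into runs of $D$ steps, starting from its outer end. Given the earlier runs, $F(w_i^c)=\beta$ holds throughout a run with probability at least $2^{-D}/(h+1)$. All runs fail with probability at most $\exp(-c_Dh^2)$, for some $c_D>0$. There are at most $12\cdot2^h$ choices, so (b) also holds with probability tending to $1$. ∎

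**Proof of Lemma 3, Case I.** List the clauses of $\Gamma$ twice in succession, to obtain $m$ *stages* with three literals each. Apply Lemma 4 with $k=2d+4$. For each stage $j$ take a separate copy $W_j$ of $\mathbb F_2^h$, with endpoint $g_j$ and walks $w^c_{j,i}$.

Form the direct sum of the $W_j$ and of a space with basis $Z,y_1,y_2,\dots$, where there is one $y_v$ for each variable $v$ of $\Gamma$. Interpret the basis vectors as independent fair bits, and each vector as the corresponding sum modulo $2$. A vector outside the span of a set is then a fair bit independent of that set.

Put $e(\ell)=0$ for a positive literal $\ell$, and $e(\ell)=1$ for a negative one. The nodes are:

- the *helpers*, which are the nonzero elements of $\mathcal E$ in each $W_j$;
- $t_j=Z+g_1+\dots+g_j$ for $0\le j\le m$, with $X_1=t_0=Z$;
- $y_\ell=y_v+e(\ell)t_m$, for both literals $\ell$ of each variable $v$;
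- $q_{j,c,i}=y_\ell+t_{j-1}+w^c_{j,i}$ for $0\le i\le N$, where $\ell$ is the $c$th literal of stage $j$.

For fixed $(j,c)$, the last nodes form a *path* from $y_\ell+t_{j-1}$ to $y_\ell+t_j$. Consecutive nodes on a path are equal or differ by a helper. The added fair bits are further basis vectors, and are counted as helpers.

*Part (a).* Take as roots the basis helpers, $t_m$ and the positive literals. Generate the other helpers and the negative literals. Then, for $j=m,\dots,1$, run the three paths backwards from $y_\ell+t_j$, and obtain $t_{j-1}=q_{j,c,0}+y_\ell$ from one of them. The roots form a basis, and every other node is a sum of at most two earlier nodes.

*Part (b).* Take as roots $Z$, the basis helpers and the true literals of a satisfying assignment. These also form a basis. Generate the other helpers. For $j=1,\dots,m$, run the path of a true literal forwards, and obtain $t_j=q_{j,c,N}+y_\ell$. Once $t_m$ is available, generate the false literals and the remaining paths.

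*Part (c).* Take $\chi=(-1)^Z$ and write $P=P_\Gamma$. We show that $|E_{P'}[\chi]|\le16H^2$, so we may assume $H<1/4$. Order the nodes topologically for $P'$.

*Step 1: a node in the span of its predecessors is in the span of its parents.* Suppose that $x$ is a counterexample, and let $A$ be a sum of predecessors that equals $x$ under $P$. Let $\beta$ be the conditional mean of $(-1)^x$ given by its table in $P'$. Under $P$, the node $x$ is fair and independent of its parents. The function $(-1)^A\{(-1)^x-\beta\}$ thus has mean $1$ under $P$ and mean $0$ under $P'$. It is bounded by $2$, so Lemma 1(a) gives $1\le4H$, a contradiction.

From now on, let $x$ be the first node at which $Z$ enters the span of the nodes placed so far. Then $x$ is outside the span of its predecessors, and $Z=x+A$ under $P$ for a sum $A$ of predecessors.

*Step 2: $A$ is not in the span of the parents of $x$.* Suppose that it is. We construct a satisfying assignment.

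As the nodes are placed in order, call a stage *crossed* once one of its paths has a placed node in every window. Let $u$ be the last stage to be crossed, and let $S$ be the set of nodes placed just before this happens. Every other stage is crossed in $S$. Each path $(u,c)$ has a window $I_c$ with no node of $S$.

Define $f:S\cup\{Z\}\to\mathbb F_2$ by $f=0$ on the helpers and
$$f(t_j)=\mathbf 1\{j\ge u\},\qquad f(y_\ell)=e(\ell),$$
$$f(q_{j,c,i})=e(\ell)+\mathbf 1\{j>u\}+\mathbf 1\{j=u,\ i>\max I_c\}.$$
The projection of a node on $W_u$ is a sum of at most two terms of the kind allowed in Lemma 4(a), with $g_u$ read as the endpoint of a walk. The value of $f$ counts, modulo $2$, the terms beyond the windows. So $f$ sums to zero over any list of at most $d+2$ nodes of $S\cup\{Z\}$ whose sum is zero.

Define a linear functional $F$ on the span of $S$ by setting $F=f$ at each node outside the span of its predecessors. By Step 1 and induction, $F=f$ on all of $S$. If $Z$ is in the span of $S$, then $x\in S$. The supposed relation between $Z$, $x$ and the parents of $x$ then gives $F(Z)=f(Z)=0$. In either case, $F$ extends to the whole space with $F(Z)=0$.

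Every stage $j$ has half a path in which each window meets $S$, and on whose nodes in $S$ the function $f$ is constant. For $j\ne u$, take either half of a crossing path. For $j=u$, take the path that contains the next node to be placed. Every empty window of this path contains the position of that node, so the half without that position has both properties.

On such a half, $F(w^c_{j,i})$ is constant over the positions in $S$. Lemma 4(b) then forces $F=0$ on $W_j$. This holds for every $j$, so also $F(t_j)=0$ for every $j$.

For each $j\neq u$, choose a path node of stage $j$ in $S$. Let $\ell_j$ be its literal and $v_j$ its variable. At this node the equality $F=f$ reads
$$F(y_{v_j})=e(\ell_j)+\mathbf 1\{j>u\}.$$
One copy of the clause list lies entirely on one side of $u$. Within that copy, the sign of $\ell_j$ is determined by its variable. The chosen literals are therefore consistent, and they satisfy $\Gamma$. This is a contradiction.

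*Step 3: conclusion.* Under $P$, each of $x$ and $A$ is fair and independent of the parents of $x$. Let $\beta$ be as in Step 1, for this node $x$. Then $E_P[(-1)^A\beta]=0$, and Lemma 1(b) gives $\|\beta\|_{P'}\le6H$. By Lemma 1(a),
$$|E_{P'}[(-1)^{x+A}]|=|E_{P'}[(-1)^A\beta]|\le13H^2 .$$
The event $Z\ne x+A$ is $P$-null, so $|E_{P'}[\chi]|\le15H^2$. ∎

**Proof of Lemma 3, Case II.** We first modify the formula. Add a new variable $y$, as a positive literal, to every clause of $\Gamma$. Add three *special* clauses, each consisting of $\neg y$. As in [18], replace every variable by one copy for each of its occurrences, and force the copies to agree by a cycle of implications. Call all non-special clauses *ordinary*, and number them $1,\dots,m-1$.

Every clause now has at most four literals, and every literal occurs at most twice. The ordinary clauses are satisfied by setting all variables to true. They can be satisfied together with one, or equivalently all, of the special clauses exactly when $\Gamma$ is satisfiable.

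Since $d\ge25$, there is an even $s$ with
$$2s+6\le d+1<3s.\tag{5}$$
A *check* is a set $r$ of nodes, and we write $\chi_r=(-1)^{\sum_{x\in r}x}$. For each literal $\ell$, let $O_\ell$ consist of a node $a_\ell$ and one node for each occurrence of $\ell$, so that $|O_\ell|\le3$. We also use the nodes $\kappa_1,\dots,\kappa_m$ and $X_1,X_2,X_3$. A *pad* is a new set of nodes, disjoint from all other pads. The checks are as follows.

- A variable with literals $\ell,\bar\ell$ has a *middle check*, containing $O_\ell\cup O_{\bar\ell}$, and two *side checks*, containing $O_\ell$ and $O_{\bar\ell}$ respectively. Each also has a pad of size $s$.
- The check of ordinary clause $j$ consists of its occurrence nodes, $\kappa_j$ and a pad of size $s$.
- The check of special clause $c$ consists of its occurrence node $o_c$, the nodes $\kappa_m$ and $X_c$, and a pad of size $s$.
- For $j<m$, the *lock* $\Lambda_j$ consists of $\kappa_j$, $\kappa_{j+1}$ and a pad of size $2s$.
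- Give every pad node a new *twin*, and arrange the pairs in a cycle of blocks with $s/2$ pairs each. The first two blocks use the pad of one middle check. Each union of two consecutive blocks is a *ring check*. Add $\kappa_m$ to the ring check formed by the first two blocks, and call it $\Lambda_m$.

Define
$$P_\Gamma\ \propto\ \prod_r(1+\rho_r\chi_r),\tag{6}$$
with $\rho_r=1-2\eta$ for the special checks and $\rho_r=1/2$ for the others. This law is unchanged when $X_1$ is flipped together with a pad node of its check and that node's twin. Hence $Z$ is fair.

To *remove* a node is to sum it out. If it lies in no check, the checks are unchanged. If it lies in one check, that check disappears. If it lies in exactly two checks $r,r'$, they *merge* into their symmetric difference, with coefficient $\rho_r\rho_{r'}$. In each case the marginal law again has the form (6). The conditional law of the removed node, given those that remain, depends only on the union of its checks. Reversing a complete sequence of removals therefore gives a BN.

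*Parts (a) and (b).* Take an assignment that satisfies the ordinary clauses, and remove nodes in the following order.

1. Remove $a_\ell$ for every true literal $\ell$. This merges the middle check with the side check of $\ell$. Each occurrence node of $\ell$ is then left in its clause check only.
2. Delete each ordinary clause check by removing an occurrence node of a true literal. Delete each special check by removing $X_c$.
3. Remove $\kappa_1,\dots,\kappa_m$. Each lies in a single check when its turn comes.
4. Go round the ring, deleting each remaining ring check by removing a twin that it shared with the check just deleted.
5. Delete each remaining check by removing one of its pad nodes.

The nodes left over are independent fair bits. By (5), each removed node has at most $d$ parents. Its table entries lie in $[1/10,9/10]$ in step 1, and equal $(1\pm\rho_r)/2$ in the other steps. This proves (a).

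If $\Gamma$ is satisfiable, use an assignment that satisfies all clauses, and remove $o_c$ instead of $X_c$ in step 2. Then $X_1,X_2,X_3$ are among the nodes left over, which proves (b).

*Part (c).* Write $P=P_\Gamma$. Let $\chi$ be the parity, in $\pm1$ form, of $o_1,o_2,o_3,\kappa_m$ and the three special pads. Then $(-1)^Z\chi$ is the product of the three special $\chi_r$. In the network of part (a), each of these equals $-1$ with probability $\eta$. So $P(\chi\ne(-1)^Z)\le3\eta$.

It suffices to prove the bound on $E_{P'}[\chi]$ when $H$ is below a positive constant depending on $d$ and $\eta$. Remove the nodes in reverse topological order for $P'$, and stop when no clause check remains.

*Step 1: a restriction on removals.* Suppose that the current marginal of $P$ has the form (6), with distinct checks of size at most $d+1$, coefficients in $[1/4,1-2\eta]$, and at most five checks through each node. These conditions hold initially, and the removals found in Step 2 preserve them. We claim that the union of the checks through the next node $x$ consists only of $x$ and parents of $x$ in $P'$.

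Suppose that another node $v$ lies in this union. Let $\mu$ be the conditional probability under $P$ that $x=1$, given the other remaining nodes. Its log-odds is
$$-2\sum_{r\ni x}\operatorname{artanh}(\rho_r)\,\chi_{r\setminus\{x\}}.$$
This is a bounded combination of distinct characters, at least one of which involves $v$. By orthogonality of characters, there is a configuration of the at most $5d$ neighbours of $x$ at which flipping $v$ changes $\mu$ by at least a positive constant.

The conditional probabilities of any node given all the others are bounded away from zero. This configuration therefore has probability bounded below, and flipping $v$ changes the probability of any full configuration by a bounded factor. The table $\mu'$ of $x$ in $P'$ does not depend on $v$. Pairing each configuration with its flip gives $\|\mu-\mu'\|_P\ge c(d,\eta)>0$. For small $H$, this contradicts Lemma 1(b).

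By (5), a node whose checks cover $3s$ or more nodes cannot be the next one removed.

*Step 2: the possible removals.* We proceed by induction on the removals, for as long as some clause check remains.

- A pad node or a twin lies in two ring checks, which cover $3s$ nodes. It cannot be removed.
- The node $\kappa_j$ lies in $\Lambda_j$. Together with any other check through $\kappa_j$, this covers at least $3s$ nodes. So $\kappa_j$ can be removed only after its clause checks and, if $j>1$, the lock $\Lambda_{j-1}$ have disappeared. This is the only way to delete $\Lambda_j$. In particular, $\kappa_m$ and the ring stay in place.
- Suppose that the three checks of a variable are intact. A node of $O_\ell$ cannot be removed while it also lies in a clause check, since three pads would be covered. Otherwise its removal merges the middle check with the side check of $\ell$. We then call $\ell$ *chosen*.
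- Once $\ell$ is chosen, no node of $O_{\bar\ell}$ can be removed, since its checks cover three pads. A node of $O_\ell$ lies at most in its clause check, and its removal deletes that check.
- The removal of $X_c$ deletes its special check, if that check is present. The removal of an added fair bit changes nothing.

The chosen literals are thus consistent, and when we stop, every ordinary clause contains one of them. Since $\Gamma$ is unsatisfiable, no literal of a special clause has been chosen. Hence $o_1,o_2,o_3$ have not been removed.

Let $U$ be the set of remaining nodes. It contains every node on which $\chi$ depends, and the marginal of $P'$ on $U$ is a BN of in-degree at most $d$. The $3s$ nodes of the special pads now lie only in ring checks. Flipping any one of them together with its twin preserves the marginal of $P$ on $U$, and changes the sign of $\chi$. In particular, $E_P[\chi]=0$. These $3s$ pairs are disjoint, so any set of $d+1$ nodes avoids one of them.

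*Step 3: conclusion.* List $U$ as $x_1,x_2,\dots$ in topological order for $P'$. Let $\mu_l$ and $\mu_l'$ be the conditional probabilities of $x_l=1$ given its predecessors, under $P$ and $P'$. Replacing the conditional laws of $P$ by those of $P'$, one at a time, gives $E_{P'}[\chi]=\sum_lE_{P'}[G_l]$, where
$$G_l=(\mu'_l-\mu_l)\big\{E_P[\chi\mid x_{<l},x_l=1]-E_P[\chi\mid x_{<l},x_l=0]\big\}.$$
Moreover,
$$E_P[G_l]=E_P\!\left[\chi\left\{\frac{P'(x_l\mid\text{parents of }x_l)}{P(x_l\mid x_{<l})}-1\right\}\right].$$

Choose a pair from Step 2 that avoids $x_l$ and its parents. Flipping it leaves the numerator unchanged. It also leaves the denominator unchanged, because it preserves every marginal of $P$ on a subset of $U$. It reverses the sign of $\chi$, so $E_P[G_l]=0$.

Since $|G_l|\le2|\mu_l'-\mu_l|$, Lemma 1 gives $|E_{P'}[G_l]|\le14H^2$. Summing over $l$ yields $|E_{P'}[\chi]|\le14LH^2$. ∎
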